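\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\veps}{\varepsilon}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}

\title{Mixtures of Linear Regressions with Nearly Gaussian Data\\
Have Statistical Query Complexity $d^{\Theta(k)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Mixture of Linear Regressions (MLR), each observation satisfies one of $k$ unknown linear equations, and each equation has its own data distribution on $\R^d$. Li and Liang showed that if these distributions are well-conditioned Gaussians, possibly all different, then the problem is fixed parameter tractable, with $\tilde O(d)$ samples for fixed $k$. We show that this guarantee does not survive a small departure from Gaussianity. Suppose each data distribution is $\cN(0,\bI)$ with at most an $\eta$ fraction of its mass deleted, for an arbitrarily small constant $\eta$. Then the statistical query complexity is $d^{\Theta(k)}$, even with exact labels, equal proportions and orthonormal weights. The problem remains hard for $\eta=k^{-0.49}$, and it has complexity $d^{\Omega(k^{1/3})}$ when the distributions must also be strongly log-concave. The lower bounds hold for low-degree tests as well. The main step is to construct a nearly Gaussian measure on $k$ orthogonal hyperplanes that matches $\Omega(k)$ Gaussian moments exactly.
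\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the limits of efficient learning for Mixtures of Linear Regressions (MLR). The model has $k$ components, and component $i$ consists of a proportion $p_i$, a distribution $\cD_i$ on $\R^d$ and a weight vector $w_i$. The learner sees pairs $(x,\langle w_i,x\rangle)$ with $x\sim\cD_i$, is not told $i$, and must find the weights.

Most algorithms for MLR assume that every $\cD_i$ is the standard Gaussian. This assumption has two parts: the distributions are equal, and they are Gaussian. Either part can be dropped. For a common non-Gaussian distribution, tensor methods recover linearly independent weights in polynomial time, under nondegeneracy conditions~\citep{CL13,SJA16}. For different Gaussians, \citet{LL18} recover separated weights from $\tilde O(d)$ samples in time $\tilde O(d^2)$ when the other parameters are fixed. They argue that different $\cD_i$ are essential to the purpose of the model, and they suggest that their techniques may apply more widely. It is then natural to ask whether both parts can be dropped, at least when each $\cD_i$ stays close to a Gaussian.

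We show that they cannot, for statistical query (SQ) algorithms and for low-degree tests. Start from a very easy instance, with equal proportions, orthonormal weights and standard Gaussian data. Delete an $\eta$ fraction of the mass of each component, and change nothing else. No outlier is added, every label is still exact, and $O(kd)$ samples still determine the weights. For a suitable deletion rule the SQ complexity becomes $d^{\Omega(k)}$, for every constant $\eta>0$. The exponent is optimal up to a constant factor, because the classical method of fitting a polynomial that vanishes on the data has complexity $d^{O(k)}$. Smoothness and convexity do not restore tractability. We obtain $d^{\Omega(k^{1/3})}$ for log-concave densities on slabs whose logarithms have nearly the Gaussian Hessian.

The main technical contribution is an inequality for low-degree polynomials in Gaussian $L^1$. There is a simple signed correction of the components that cancels all low moments, but it is built from point masses. The inequality lets us replace it by a function of size $O(\sqrt{m/k})$ with the same first $m$ moments.

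\paragraph{Organization.}
Earlier work is discussed in Section~\ref{sec:related}, and the results are stated in Section~\ref{sec:result}. Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:construction} gives the construction and its key lemmas, which are proved in the appendix.

\section{Related Work}\label{sec:related}

MLR is NP-hard for worst-case data~\citep{YCS14}. For standard Gaussian data, the dependence on $k$ in \citep{LL18} was improved to subexponential by \citet{CLS20}, to quasi-polynomial by \citet{DK20}, and recently to polynomial by \citet{CQW27}. For general data without noise, one can fit and factor a vanishing polynomial of degree $k$ using $d^{O(k)}$ samples~\citep{VMS05}. The sample lower bound of \citet{DK20} needs noise that is large compared with the separation. The moment-matching example of \citet{CLS20} has standard Gaussian data, and so is efficiently learnable. We know of no earlier superpolynomial SQ lower bound for noiseless, well-separated MLR with nearly Gaussian data.

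The closest lower bound is that of \citet{DKPPS21} for list-decodable regression. With a $1/k$ fraction of inliers and noise level $\varsigma>0$, they show that a subexponential number of queries requires tolerance $d^{-\Omega(\sqrt k)}/\varsigma$. There, the other $1-1/k$ of the data is arbitrary and serves only to hide one regression. Here every point belongs to one of $k$ regressions, which must hide one another while each stays nearly Gaussian. \citet{DKSun23} prove SQ lower bounds for mixtures of linear classifiers, where only the sign of the label is seen.

Deletion is known to make Gaussian mean estimation hard, with an exponent that grows as the target error shrinks~\citep{DKPZ24,DKP26}. For a single linear regression, \citet{VPHK26} give an efficient algorithm under deletion with sample size linear in $d$. Our bound holds at constant error, and its exponent grows with $k$.

Our passage from moment matching to hardness is not new. It is the hidden subspace method of \citet{DKS17}, applied conditionally on the label as in \citep{DKoS19}. Versions for singular distributions appear in \citep{DKRS23,DIKR25}, and a low-degree version in \citep{MW21}. We include a proof to track the dependence on $k$. Producing moment-matching distributions by duality is also standard; see \citep{DKPPS21}.

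\section{Problem Definition and Our Result}\label{sec:result}

An observation $(x,\alpha)\in\R^{d+1}$ is drawn according to
\begin{align}\label{eq:mlr}
z\sim\mathrm{multinomial}(p),\qquad x\sim\cD_z,\qquad \alpha=\langle w_z,x\rangle .
\end{align}
An SQ algorithm~\citep{Kearns98} with tolerance $\tau$ adaptively chooses measurable functions $f:\R^{d+1}\to[-1,1]$. For each one it receives an adversarially chosen number within $\tau$ of $\E f(x,\alpha)$. Its complexity is the larger of $1/\tau$ and the number of queries.

\paragraph{Notations.}
We write $[k]=\{1,\dots,k\}$, and $s_{-j}$ for the vector $s$ without coordinate $j$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\gamma$ for $\cN(0,1)$ and for integration against it, and $\delta_y$ for evaluation at $y$. An expectation with no specified law is over independent standard Gaussians. For functions on $\R$, the norm $\|\cdot\|_2$ refers to \emph{Lebesgue} measure. Degree means total degree.

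\paragraph{Assumptions.}
\citet{LL18} assume \textbf{(A1)} $\cD_i=\cN(0,\mathbf\Sigma_i^2)$ with $\bI\preceq\mathbf\Sigma_i\preceq\sigma\bI$, \textbf{(A2)} $p_i\ge p_{\min}$, and \textbf{(A3)} $\|w_i\|_2\le1$ and $\|w_i-w_j\|_2\ge\Delta$ for $i\ne j$. For $\eta\in(0,1/2]$ we consider the following conditions.
\begin{enumerate}
\item[\textbf{(B1)}] Each $\cD_i$ is symmetric about the origin, and its density is everywhere at most $1+\eta$ times that of $\cN(0,\bI)$.
\item[\textbf{(B2)}] Each $p_i$ equals $1/k$, and the columns of $W=(w_1,\dots,w_k)$ are orthonormal.
\item[\textbf{(B3)}] Each $\cD_i$ is supported on a slab $\{|\langle w_i,x\rangle|\le L\}$, where it has a smooth density $e^{-V_i}$ with $(1-\eta)\bI\preceq\nabla^2V_i\preceq(1+\eta)\bI$.
\end{enumerate}

Under \textbf{(B1)}, one can sample $\cD_i$ by drawing standard Gaussians and rejecting at most an $\eta$ fraction of them. So $\cD_i$ is sub-Gaussian, it is within $\eta$ of $\cN(0,\bI)$ in total variation, and its covariance is within $O(\eta\log\frac1\eta)$ of $\bI$. Condition \textbf{(B2)} gives \textbf{(A2)} and \textbf{(A3)} with $p_{\min}=1/k$ and constant separation. Condition \textbf{(B3)} makes $\cD_i$ strongly log-concave.

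\paragraph{Our result.}
The hard instances form a family $\{\PP_W\}$ with one member for each orthonormal $W\in\R^{d\times k}$. The learner may know the family. The label has the same law under every $\PP_W$. Let $\PP_0$ be the distribution in which $\alpha$ has this law and is independent of $x\sim\cN(0,\bI)$.

\begin{theorem}[Main]\label{thm:main}
Let $\eta\in(0,1/2]$ and $d\ge Ck^3$, and let $m$ be an integer with
$$1\le m\le \frac{c\,\eta^2k}{\log(1/\eta)}.$$
There is a family $\{\PP_W\}$ of instances of~\eqref{eq:mlr} satisfying \textbf{(B1)} and \textbf{(B2)} such that the following hold for uniformly random $W$.
\begin{enumerate}
\item[(a)] Suppose an SQ algorithm makes at most $e^{\sqrt d/200}$ queries of tolerance $d^{-m/10}$ and outputs $v_1,\dots,v_k$. For a suitable choice of valid answers,
$$\Pr\Big[\min_{i,j}\|v_i-w_j\|_2\le\tfrac12\Big]\le3e^{-\sqrt d/200}.$$
\item[(b)] Let $D\ge1$ and $1\le N\le(cd/(k+D))^{m/2}$. Let $f\in L^2(\PP_0^{\otimes N})$ be a polynomial of degree at most $D$ in $x_1,\dots,x_N$ whose coefficients are arbitrary functions of the labels. Then
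$$\big|\E_W\E_{\PP_W^{\otimes N}}f-\E_{\PP_0^{\otimes N}}f\big|^2\le C\sqrt{\tfrac{k+D}{d}}\;\mathrm{Var}_{\PP_0^{\otimes N}}(f).$$
\end{enumerate}
\end{theorem}

\begin{theorem}[Log-concave data]\label{thm:lc}
If instead $1\le m\le c\,\eta^2k^{1/3}$, then the conclusions of Theorem~\ref{thm:main} hold for a family satisfying \textbf{(B1)}, \textbf{(B2)} and \textbf{(B3)}.
\end{theorem}

The matching upper bound is an SQ form of the vanishing polynomial method of \citet{VMS05}.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \textbf{(B1)}, \textbf{(A2)} and \textbf{(A3)}, and let $0<\veps<\min\{1,\Delta\}/2$. Then $(d+1)^{2k}$ queries of tolerance $(p_{\min}\veps/(kd))^{O(k)}$ suffice to recover all the weights to error $\veps$, up to a permutation.
\end{theorem}

For constant $\eta$ and $\veps$, large $k$ and $d\ge Ck^3$, the SQ complexity under \textbf{(B1)} and \textbf{(B2)} is therefore $d^{\Theta(k)}$. In particular, no SQ algorithm has complexity $F(k)\,\mathrm{poly}(d)$, whatever the function $F$. This last conclusion needs only $m\to\infty$, so it holds even for $\eta=k^{-0.49}$. Part (a) also holds with any independent label noise, since a query can add the noise itself. Table~\ref{tab:compare} compares these bounds with earlier ones.

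The obstacle is computational. Any $d+1$ observations that do not all come from one component are almost surely linearly independent. Indeed, their determinant is a polynomial in the $x$'s. It is nonzero if two observations from different components have the same $x$ and different labels, and the other $x$'s complete a basis. Hence $O(kd)$ samples and an exhaustive search recover our instances exactly.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
\hline
 & data distributions & complexity\\ \hline
\citet{CQW27} & all $\cN(0,\bI)$ & $\mathrm{poly}(d,k)$\\
\citet{CL13} & equal, bounded, nondegenerate & polynomial\\
\citet{LL18} & different Gaussians & $\tilde O(d)$ samples for fixed $k,\sigma$\\ \hline\hline
Theorems~\ref{thm:main} and~\ref{thm:upper} & different, each $\le(1+\eta)\,\cN(0,\bI)$ & $d^{\Theta(k)}$ for SQ\\
Theorem~\ref{thm:lc} & also strongly log-concave & $d^{\Omega(k^{1/3})}$ for SQ\\ \hline
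\end{tabular}
\caption{Noiseless MLR under \textbf{(B2)}, for constant $\eta$ and constant error.}
\label{tab:compare}
\end{table}

\section{Overview}\label{sec:overview}

Put $s=W^\top x$. Given $\alpha=y$, the vector $s$ lies on one of the $k$ hyperplanes $\{s_j=y\}$. We reweight the Gaussian on each hyperplane by a factor $1+g$, so that the mixture has the same first $m$ moments as $\cN(0,\bI_k)$. The matching has to be exact. An error depending only on $k$ could be detected from $F(k)\,\mathrm{poly}(d)$ samples if it occurred at low degree.

\paragraph{A signed solution.}
Component $j$ differs from a Gaussian by $\delta_y-\gamma$ in coordinate $j$. Each other component can cancel a $1/(k-1)$ share of this difference. Doing so creates errors on pairs of coordinates, which are cancelled in the same way, and so on. Only a term involving all $k$ coordinates remains, and polynomials of degree less than $k$ do not see it.

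\paragraph{A bounded solution.}
By duality, this correction can be replaced by a small bounded function exactly when it is a small functional on polynomials of degree $m$ in the $L^1$ norm. We split $\delta_y-\gamma$ into dyadic bands. The band at degree $n$ has height about $\sqrt n$, but a polynomial of degree $m$ can see it in at most $m/n$ coordinates at once. These two effects balance, and give $\sqrt{m/k}$ for each of $\log m$ bands. To make the sum converge, we also use that the band has small $L^2$ norm relative to its height. Complex interpolation turns this into a gain of a power of $n$. The gain is enough to give each band its own block of coordinates, so that different bands can be treated independently.

\paragraph{Large labels and log-concavity.}
The correction grows with $|y|$, so we delete the rare observations with $|\alpha|>L$. Some cutoff is necessary here, since matching second moments forces $y^2\le k$. Finally, $g$ can be smoothed at scale about $m^{-1/2}$. Its Hessian is then $O(m^{3/2}/\sqrt k)$ for fixed $L$, which preserves log-concavity up to $m$ of order $k^{1/3}$.

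\section{Construction}\label{sec:construction}

The three subsections give the signed solution, the bounded solution and the hard instances.

\subsection{Cancelling the Moments}

Let $\varphi$ be a linear functional on univariate polynomials of degree at most $m$. For a set $A$ of coordinates, let $\varphi^A$ be the functional on multivariate polynomials that applies $\varphi$ in each coordinate of $A$ and $\gamma$ in every other coordinate. On polynomials in $k-1$ variables, define
$$
U_r[\varphi]=\binom{k-1}{r}^{-1}\sum_{A\subseteq[k-1],\,|A|=r}\varphi^A,
\qquad
\Gamma_y=\sum_{r=1}^{k-1}(-1)^r\,U_r[\delta_y-\gamma].
$$
For a polynomial $P$ on $\R^k$, let $P_{j,y}$ be the polynomial in $k-1$ variables obtained by setting coordinate $j$ to $y$.

\begin{lemma}[Cancellation]\label{lem:cancel}
If $\deg P\le m<k$, then $\frac1k\sum_{j=1}^k\big(\E P_{j,y}+\Gamma_y(P_{j,y})\big)=\E P$.
\end{lemma}

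\subsection{Making the Correction Bounded}

The following inequality is the core of the argument. The exponent $9/16$ matters only in that it exceeds $1/2$.

\begin{lemma}[One band]\label{lem:band}
Let $n,m,\ell$ be integers with $1\le n\le m$ and $\ell\ge mn^{-1/8}$. Let $a:\R\to[-1,1]$ satisfy $\|a\|_2\le n^{-1/4}$, and $\E[ap]=0$ for all polynomials $p$ of degree less than $n$. Then for every real polynomial $Q$ on $\R^\ell$ of degree at most $m$ and every $r\in[\ell]$,
$$
\bigg|\binom{\ell}{r}^{-1}\sum_{|A|=r}\E\Big[Q(x)\prod_{j\in A}a(x_j)\Big]\bigg|
\le\Big(Cn^{-9/16}\sqrt{m/\ell}\Big)^r\,\E|Q|.
$$
\end{lemma}

Summing over the bands handles any functional that is no more singular than a point mass.

\begin{lemma}[All bands]\label{lem:all}
Let $1\le m\le k/200$. Let $\varphi$ be a complex linear functional with $\varphi(1)=0$ and
\begin{align}\label{eq:regular}
|\varphi(p)|\le Bn^{1/4}\big\|p\,e^{-x^2/2}\big\|_2\qquad\text{whenever }\deg p<n\le m+1.
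\end{align}
Then $|U_r[\varphi](Q)|\le(CB\sqrt{m/k})^r\,\E|Q|$ for every $r\in[k-1]$ and every real polynomial $Q$ on $\R^{k-1}$ of degree at most $m$.
\end{lemma}

Duality and smoothing now produce the correction.

\begin{lemma}[Correction]\label{lem:correction}
There is an absolute constant $C_0$ with the following property. Let $m\ge1$ and $L\ge1$, put $b(y)=C_0e^{y^2/2}\sqrt{m/k}$, and suppose $b(L)\le1/2$. Then there is a smooth $g:[-L,L]\times\R^{k-1}\to\R$ such that, for all $|y|\le L$:
\begin{enumerate}
\item $g(-y,-x)=g(y,x)$ and $\E\,g(y,\cdot)=0$.
\item $\|\nabla^tg(y,x)\|\le b(y)(L+\sqrt m)^t$ for $t=0,1,2$ and all $x$. Here derivatives are in all $k$ variables and are measured in operator norm.
\item $\frac1k\sum_{j=1}^k\E\big[(1+g(y,\cdot))P_{j,y}\big]=\E P$ for every polynomial $P$ on $\R^k$ of degree at most $m$.
\end{enumerate}
\end{lemma}

No probability measure on these hyperplanes matches $2k$ moments, because $\prod_j(s_j-y)^2$ vanishes on them. For fixed $L$, the range of $m$ is thus optimal up to a constant factor.

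\subsection{Hiding All the Weights}

Take $g$ from Lemma~\ref{lem:correction}. Let $\omega:\R\to[0,1]$ be even and measurable, zero outside $[-L,L]$, with $\gamma(\omega)\ge1/2$. Define $\PP_W$ by $p_j=1/k$ and
\begin{align}\label{eq:density}
\frac{d\cD_j}{d\cN(0,\bI)}(x)=\frac{\omega(s_j)\,\big(1+g(s_j,s_{-j})\big)}{\gamma(\omega)},\qquad s=W^\top x,
\end{align}
where the right side is zero for $|s_j|>L$. By parts 1 and 2 of Lemma~\ref{lem:correction}, this is a symmetric probability density. In every component the label $\alpha=s_j$ has the same law $\nu=\omega\gamma/\gamma(\omega)$. So the component is still uniform given $\alpha$. By part 3, the law of $x$ given $\alpha$ agrees with $\cN(0,\bI)$ on all polynomials of degree at most $m$.

\begin{lemma}[Hiding]\label{lem:hide}
If $d\ge Ck^3$, the family~\eqref{eq:density} satisfies conclusions (a) and (b) of Theorem~\ref{thm:main}.
\end{lemma}

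It remains to choose $\omega$. On $[-L,L]$ we take $\omega=1-b$ for Theorem~\ref{thm:main}, and $\omega=1$ for Theorem~\ref{thm:lc}.

\section{Conclusion}

Once the components of an MLR may have different data distributions, tractability depends on their shape in a fragile way. Exact Gaussians allow a sample size nearly linear in $d$. Deleting a small constant fraction of each one forces SQ complexity $d^{\Theta(k)}$, so the algebraic method has the optimal exponent up to a constant factor.

Our lower bounds concern restricted models of computation, which do not capture every algorithm for noiseless problems~\citep{ZSWB22,JV26}. A reduction from a standard hardness assumption would be valuable. We also do not determine the exponent under \textbf{(B3)}, which lies between $\Omega(k^{1/3})$ and $O(k)$. Finally, our densities vanish at large labels, and the proof does not cover densities that are within a constant factor of a Gaussian from both sides.

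\appendix

\section{Proof for Cancelling the Moments}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Put $\varphi=\delta_y-\gamma$ and $c_r=(-1)^r/\binom{k-1}{r}$. Writing $\delta_y=\gamma+\varphi$ in coordinate $j$, the left side becomes
$$
\frac1k\sum_{j=1}^k\ \sum_{A\subseteq[k]\setminus\{j\}}c_{|A|}\big(\varphi^A+\varphi^{A\cup\{j\}}\big)(P).
$$
The coefficient of $\varphi^\emptyset(P)=\E P$ is $1$. For $1\le|S|=r\le k-1$, the coefficient of $\varphi^S(P)$ is $((k-r)c_r+rc_{r-1})/k=0$. Finally $\varphi^{[k]}(P)=0$, because every monomial of $P$ omits a variable and $\varphi(1)=0$.
\end{proof}

\section{Proof for Making the Correction Bounded}

Let $\cH_n=\{p\,e^{-x^2/2}:\deg p<n\}$, with complex coefficients, and let $\Pi_n$ be the orthogonal projection onto $\cH_n$ in $L^2(\R,dx)$. Thus $\Pi_nh=0$ if and only if $\E[hp]=0$ for all $p$ of degree less than $n$.

The next proof evaluates a product $\prod_j(1+\zeta a(x_j))$ at imaginary $\zeta$, where its modulus grows only to second order. This device is classical in the study of lacunary series~\citep{SZ47}.

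\begin{proof}[Proof of Lemma~\ref{lem:band}]
Normalize $\E|Q|=1$. For bounded $f:\R\to\mathbb C$, put
$$\Phi(f)=\E\Big[Q(x)\prod_{j=1}^\ell f(x_j)\Big],\qquad\text{so that}\qquad|\Phi(f)|\le\|f\|_\infty^\ell.$$
For bounded $h\in L^2(\R)$ we have
\begin{align}\label{eq:degree}
\Pi_sh=0\quad\Longrightarrow\quad\zeta\mapsto\Phi(f+\zeta h)\text{ is a polynomial of degree at most }m/s.
\end{align}
Indeed, expand the product. A monomial of $Q$ contributes only if it has degree at least $s$ in each coordinate that carries a factor $h$.

Set $K=14\ell n^{-1/8}$ and $q=m/n$. The hypothesis on $\ell$ gives $q\le mn^{-1/4}\le\ell n^{-1/8}\le K$.

\medskip\noindent\emph{Step 1: if $|h|\le3|a|$ pointwise, then $|\Phi(1+h)|\le e^K$.}
Let $s=\lceil\sqrt n\rceil\le2\sqrt n$ and $h_0=\Pi_sh$. By Lemma~\ref{lem:hermite},
$$\|h_0\|_\infty\le(2s)^{1/4}\cdot3n^{-1/4}\le5n^{-1/8},\qquad\|h-h_0\|_\infty\le8.$$
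By~\eqref{eq:degree}, the polynomial $\zeta\mapsto\Phi(1+h_0+\zeta(h-h_0))$ has degree at most $m/\sqrt n$. On the circle $|\zeta|=n^{-1/8}$ its modulus is at most $(1+13n^{-1/8})^\ell$. Lemma~\ref{lem:complex}(1) gives
$$\log|\Phi(1+h)|\le13\ell n^{-1/8}+\frac{m\log n}{8\sqrt n}\le13\ell n^{-1/8}+mn^{-1/4}\le K.$$

\noindent\emph{Step 2: the function $G(\zeta)=\Phi(1+\zeta a)$ satisfies $|G(\ii t)|\le e^{2Kt^2}$ for $t\in[-1,1]$.}
This is clear for $t=0$. Otherwise write $1+\ii ta=e^{\ii\vartheta+t^2u}$, where
$$\vartheta=\arctan(ta),\qquad u=\frac{\log(1+t^2a^2)}{2t^2}.$$
These functions are real, with $|\vartheta|\le|a|$ and $0\le u\le a^2/2$. Consider the entire function $F(\xi)=\Phi(e^{\ii\vartheta+\xi u})$. For imaginary $\xi$ the argument of $\Phi$ has modulus one, so $|F(\xi)|\le1$. For $|\xi|\le1$,
$$|e^{\ii\vartheta+\xi u}-1|\le\tfrac32|a|\,e^{1/2}\le3|a|,$$
so $|F(\xi)|\le e^K$ by Step 1. Lemma~\ref{lem:complex}(3) gives $|G(\ii t)|=|F(t^2)|\le e^{2Kt^2}$.

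\medskip\noindent\emph{Step 3: the coefficients of $G$.}
By~\eqref{eq:degree}, $G$ has degree at most $q$. Let $t_0=\sqrt{q/K}\le1$. Step 2 bounds $|G|$ by $e^{2q}$ on the segment $[-\ii t_0,\ii t_0]$. By Lemma~\ref{lem:complex}(2), $|G|\le e^{3q}$ on the disc $|\zeta|\le t_0$. So $e^{2K\zeta^2}G(\zeta)$ is bounded by $e^{5q}$ on this disc, and by $1$ on its imaginary diameter. A second use of Lemma~\ref{lem:complex}(3) yields
$$|G(\zeta)|\le e^{2K|\zeta|^2}e^{10q|\zeta|/t_0}\le e^{12q|\zeta|/t_0},\qquad|\zeta|\le t_0.$$
The sum over $|A|=r$ in the lemma is the coefficient $G_r$ of $\zeta^r$ in $G$. It vanishes for $r>q$. For $r\le q$, Cauchy's estimate at radius $rt_0/q$ gives $|G_r|\le(e^{12}\sqrt{Kq}/r)^r$. Divide by $\binom\ell r\ge(\ell/r)^r$ and note that $\sqrt{Kq}/\ell=\sqrt{14}\,n^{-9/16}\sqrt{m/\ell}$.
\end{proof}

We next combine the bands by placing them on disjoint blocks of coordinates.

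\begin{proof}[Proof of Lemma~\ref{lem:all}]
Choose $\psi\in\cH_{m+1}$ with $\varphi(p)=\E[p\psi]$ whenever $\deg p\le m$. Then $\Pi_1\psi=0$, and~\eqref{eq:regular} gives $\|\Pi_n\psi\|_2\le\sqrt{2\pi}\,Bn^{1/4}$ for all $n\ge1$. Write $\psi$ as the sum of the pieces $(\Pi_{2n}-\Pi_n)\psi$ over the powers of two $1\le n\le m$. The piece at $n$ has $L^2$ norm at most $3Bn^{1/4}$. By Lemma~\ref{lem:hermite}, its supremum norm is at most $5B\sqrt n$. Separating real and imaginary parts, we obtain
$$\psi=\sum_\beta\lambda_\beta a_\beta,\qquad|\lambda_\beta|=5B\sqrt{n_\beta}.$$
Here $a_\beta$ satisfies the conditions on $a$ in Lemma~\ref{lem:band} with $n=n_\beta$, and each power of two up to $m$ occurs twice as $n_\beta$.

Let $\ell_\beta=\lfloor kn_\beta^{-1/16}/100\rfloor$. Since $kn_\beta^{-1/16}\ge k/m\ge200$,
$$\ell_\beta\ge\frac{k\,n_\beta^{-1/16}}{200}\ge mn_\beta^{-1/8},\qquad\sum_\beta\ell_\beta\le\frac{2k}{100(1-2^{-1/16})}\le k-1.$$
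Fix disjoint blocks $J_\beta\subseteq[k-1]$ of sizes $\ell_\beta$.

Averaging $Q$ over permutations of its variables preserves $U_r[\varphi](Q)$ and does not increase $\E|Q|$. So assume that $Q$ is symmetric. Then
\begin{align}\label{eq:expand}
U_r[\varphi](Q)=\E\Big[Q\prod_{j=1}^r\psi(x_j)\Big]=\sum_{\beta_1,\dots,\beta_r}\lambda_{\beta_1}\cdots\lambda_{\beta_r}\,\E\Big[Q\prod_{j=1}^ra_{\beta_j}(x_j)\Big].
\end{align}
Consider a term in which each $\beta$ occurs $r_\beta$ times. As in~\eqref{eq:degree}, it vanishes unless $r_\beta\le m/n_\beta\le\ell_\beta$ for all $\beta$. In that case, by symmetry, the last expectation equals $\E[Q\prod_\beta S_\beta]$. Here $S_\beta$ is the average of $\prod_{j\in A}a_\beta(x_j)$ over the subsets $A\subseteq J_\beta$ of size $r_\beta$.

Fix the variables outside one block $J_\beta$. Lemma~\ref{lem:band} gives
$$\big|\E_{J_\beta}[QS_\beta]\big|\le\mu_\beta^{r_\beta}\,\E_{J_\beta}|Q|,\qquad\mu_\beta=Cn_\beta^{-9/16}\sqrt{m/\ell_\beta},$$
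where the case $r_\beta=0$ is trivial. The function $\E_{J_\beta}[QS_\beta]$ is again a real polynomial of degree at most $m$ in the other variables. We may therefore repeat the argument block by block, and get $|\E[Q\prod_\beta S_\beta]|\le\prod_\beta\mu_\beta^{r_\beta}\,\E|Q|$. Thus~\eqref{eq:expand} has modulus at most $(\sum_\beta|\lambda_\beta|\mu_\beta)^r\,\E|Q|$. Finally,
\[\sum_\beta|\lambda_\beta|\mu_\beta\le CB\sqrt{m/k}\sum_\beta n_\beta^{-1/32}\le CB\sqrt{m/k}.\qedhere\]
\end{proof}

Let $T_t$ be the operator that multiplies the Hermite component of degree $n$ by $t^n$. For $0<t<1$ it is the self-adjoint Ornstein--Uhlenbeck operator $T_tf(x)=\E f(tx+\sqrt{1-t^2}Z)$. To make $g$ smooth, we represent a sharpened form of $\Gamma_y$ by a bounded function and then apply $T_t$.

\begin{proof}[Proof of Lemma~\ref{lem:correction}]
For large $C_0$, the condition $b(L)\le1/2$ implies $m\le k/200$. The constants $C$ below do not depend on $C_0$. Put $\theta=1/(L+\sqrt m)\le1/2$ and $\kappa=\sqrt{1+\theta^2}$. For univariate polynomials and complex $z$,
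$$T_\kappa p(z)=\E\,p(\kappa z+\ii\theta Z),$$
as one checks on the Hermite generating function $e^{tz-t^2/2}$. Define $\varphi_z(p)=T_\kappa p(z)-\gamma(p)$, so that $\varphi_z(1)=0$. The operator $T_\kappa$ acts coordinatewise and preserves Gaussian means. Hence
$$\Gamma_z(T_\kappa Q)=\sum_{r=1}^{k-1}(-1)^rU_r[\varphi_z](Q).$$

\noindent\emph{Bounding the functional.}
Let $u\in\theta\mathbb Z$ with $|u|\le L+\theta$, and let $|z-u|\le2\theta$. Since $\theta|u|\le1$, we have $|\kappa z-u|\le2\kappa\theta+\theta^2|u|/2\le3\theta$. For $\deg p<n\le m+1$ we have $\sqrt{2n}\,\theta\le2$, so Lemma~\ref{lem:hermite} gives
$$|\varphi_z(p)|\le(2n)^{1/4}\big(e^{u^2/2}\,\E e^{6+2|Z|}+1\big)\big\|p\,e^{-x^2/2}\big\|_2.$$
This is~\eqref{eq:regular} with $B=Ce^{u^2/2}$. Also $e^{u^2/2}\le e^2e^{L^2/2}$. For large $C_0$, the bounds of Lemma~\ref{lem:all} thus form a geometric series in $r$ with ratio at most $1/2$. For real $Q$ of degree at most $m$ we conclude that
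$$|\Gamma_z(T_\kappa Q)|\le M_u\,\E|Q|,\qquad M_u=Ce^{u^2/2}\sqrt{m/k}.$$

\noindent\emph{Duality.}
The quantity $\Gamma_z(T_\kappa Q)$ is a polynomial in $z$ of degree at most $m$ with real coefficients. Write it as $\sum_{j=0}^m(z-u)^j\Lambda_{u,j}(Q)$. Cauchy's estimate gives $|\Lambda_{u,j}(Q)|\le M_u(2\theta)^{-j}\,\E|Q|$. By the Hahn--Banach theorem and the duality of $L^1$ and $L^\infty$, there are real functions $f_{u,j}$ on $\R^{k-1}$ with
$$\|f_{u,j}\|_\infty\le M_u(2\theta)^{-j},\qquad\E[f_{u,j}Q]=\Lambda_{u,j}(Q)\quad\text{for }\deg Q\le m.$$
Fix a smooth $\chi\ge0$ supported in $(-1,1)$ whose integer translates sum to one. Summing over the grid points $u$ above, define
$$g(y,x)=\sum_u\chi\Big(\frac{y-u}{\theta}\Big)\sum_{j=0}^m(y-u)^j\,T_{1/\kappa}f_{u,j}(x).$$
Since $T_{1/\kappa}$ is self-adjoint and inverts $T_\kappa$ on polynomials,
\begin{align}\label{eq:represent}
\E[g(y,\cdot)Q]=\Gamma_y(Q)\qquad\text{for }|y|\le L\text{ and }\deg Q\le m.
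\end{align}
Taking $Q=1$ gives $\E g(y,\cdot)=0$, and Lemma~\ref{lem:cancel} gives part 3.

\medskip\noindent\emph{Derivatives.}
For bounded $f$, the function $T_{1/\kappa}f(x)=\E f((x+\theta Z)/\kappa)$ is smooth. Differentiating the Gaussian kernel bounds its directional derivatives of order $t\le2$ by $C\theta^{-t}\|f\|_\infty$. At a given $y$, at most two values of $u$ contribute to $g$. Both have $|y-u|<\theta$, and hence $e^{u^2/2}\le e^2e^{y^2/2}$. The product rule gives
$$\|\nabla^tg(y,x)\|\le C\theta^{-t}e^{y^2/2}\sqrt{m/k}\,\sum_{j\ge0}(1+j)^22^{-j},\qquad t=0,1,2.$$
This is part 2 when $C_0$ is large. Finally, replace $g$ by $\frac12(g(y,x)+g(-y,-x))$. This keeps the bounds. It also keeps~\eqref{eq:represent}, because $\Gamma_{-y}(Q(-\,\cdot))=\Gamma_y(Q)$.
\end{proof}

\section{Proof for Hiding All the Weights}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $H_i$ be the orthonormal Hermite polynomials for $\gamma$, and let $f^{=n}$ denote the Hermite component of degree $n$. With $s=W^\top x$, put
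$$F_{W,n}(x,y)=\frac1k\sum_{j=1}^k\sum_{i=0}^nH_i(y)H_i(s_j)\,\big(1+g(y,\cdot)\big)^{=n-i}(s_{-j}).$$
These are the Hermite components of the law of $x$ given $\alpha=y$. That is, $\E_{\PP_W}[P(x)\mid\alpha=y]=\sum_n\E[P\,F_{W,n}(\cdot,y)]$ for every polynomial $P$. So $F_{W,0}=1$, and $F_{W,n}=0$ for $1\le n\le m$.

We work in $L^2(\PP_0)$. Since $|1+g|\le3/2$ and $\nu\le2\gamma$, we have $\|F_{W,n}\|^2\le5(n+1)$. Components of different degrees are orthogonal, also for different $W$. For fixed $y$, the function $F_{W,n}$ corresponds isometrically to a tensor $W^{\otimes n}A$, where $A\in(\R^k)^{\otimes n}$ does not depend on $W$. Hence
\begin{align}\label{eq:corr}
|\langle F_{W,n},F_{W',n}\rangle|\le5(n+1)\rho^n,\qquad\rho=\|W^\top W'\|_2.
\end{align}
Define $\Psi(\rho)=\sum_{n>m}5(n+1)\rho^n$. For $\rho<1$ it is at most $5(m+2)\rho^{m+1}/(1-\rho)^2$.

\medskip\noindent\emph{Part (a).}
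Let $S$ be a set of frames $W$ of measure at least $e^{-\sqrt d/100}$, and let $\PP_S$ be the average of $\PP_W$ over $S$. For $0<t<1$, let $\PP_S^t$ and $\PP^t_W$ be the laws obtained by replacing $x$ with $tx+\sqrt{1-t^2}Z$. By Mehler's formula, $\PP_W^t$ has density $\sum_nt^nF_{W,n}$ with respect to $\PP_0$. Let $W,W'$ be independent and uniform. By~\eqref{eq:corr},
$$\chi^2(\PP_S^t\,\|\,\PP_0)\le\E[\Psi(\rho)\mid W,W'\in S]\le\Psi(d^{-1/4})+e^{\sqrt d/50}\,\E\big[\Psi(\rho)1_{\rho>d^{-1/4}}\big].$$
Since $d\ge Ck^3$, Lemma~\ref{lem:frames} gives $\Pr[\rho>d^{-1/4}]\le e^{-\sqrt d/10}$ and $\E(1-\rho)^{-4}=O(k^4)$. By Cauchy--Schwarz, the second term is $O(k^3e^{-3\sqrt d/100})$, which is at most $d^{-k}$. Therefore
$$\chi^2(\PP_S^t\,\|\,\PP_0)\le21(m+2)d^{-(m+1)/4}\le\tau^2,\qquad\tau=d^{-m/10}.$$
As $t\to1$, $\PP_S^t$ converges weakly to $\PP_S$, and total variation is lower semicontinuous under weak convergence. So $|\E_{\PP_S}f-\E_{\PP_0}f|\le\tau$ for every measurable $f$ with $|f|\le1$.

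It follows that the set of $W$ with $\E_{\PP_W}f-\E_{\PP_0}f>\tau$ has measure less than $e^{-\sqrt d/100}$. Otherwise we could take it as $S$. The same holds for $-f$.

Answer each query $f$ by $\E_{\PP_0}f$ if that answer is valid, and by $\E_{\PP_W}f$ otherwise. Fix the randomness of the algorithm, and consider the run in which every answer is $\E_{\PP_0}f$. Its queries and output do not depend on $W$. By a union bound, the actual run differs from it with probability at most $2e^{-\sqrt d/200}$. A fixed vector is within $1/2$ of $w_j$ only if their angle is at most $\pi/6$, and this has probability at most $e^{-3d/8}$. Since $k^2e^{-3d/8}\le e^{-\sqrt d/200}$, part (a) follows.

\medskip\noindent\emph{Part (b).}
The difference of expectations is the inner product of $f-\E_{\PP_0^{\otimes N}}f$ with
$$R=\sum_{0<n_1+\dots+n_N\le D}\E_W\big[F_{W,n_1}\otimes\dots\otimes F_{W,n_N}\big].$$
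Lemma~\ref{lem:frames} gives $\E\rho^n\le\rho_0^n$ for all $n\le D$, where $\rho_0=C\sqrt{(k+D)/d}$. By orthogonality and~\eqref{eq:corr},
$$\|R\|^2=\sum_{0<n_1+\dots+n_N\le D}\E_{W,W'}\prod_{i=1}^N\langle F_{W,n_i},F_{W',n_i}\rangle\le(1+\Psi(\rho_0))^N-1.$$
For small $c$, the hypothesis on $N$ implies $\rho_0\le1/4$ and $N\le(2\rho_0)^{-m}$. Then $\Psi(\rho_0)\le9(2\rho_0)^{m+1}$, so $\|R\|^2\le e^{18\rho_0}-1\le C\rho_0$. Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=\sqrt{2\log(8/\eta)}$. Then $\gamma(|y|>L)\le e^{-L^2/2}=\eta/8$ and $L^2\le8\log(1/\eta)$. For small $c$, the bound on $m$ gives
$$b(L)=\frac{8C_0}{\eta}\sqrt{\frac mk}\le\frac12,\qquad\int_{-L}^Lb\,d\gamma=\frac{2LC_0}{\sqrt{2\pi}}\sqrt{\frac mk}\le\frac\eta4.$$
So Lemma~\ref{lem:correction} applies. Let $\omega=(1-b)1_{[-L,L]}$. Then $\gamma(\omega)\ge1-\eta/2$ and $\omega(1+g)\le1$. The ratio~\eqref{eq:density} is at most $(1-\eta/2)^{-1}\le1+\eta$, which gives \textbf{(B1)}. Condition \textbf{(B2)} holds by construction. Now apply Lemma~\ref{lem:hide}.
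\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Take the same $L$, and let $\omega=1_{[-L,L]}$. Since $m^{3/2}\le c^{3/2}\eta^3\sqrt k$ and $\eta L^2\le6$, for small $c$ we have
$$16L^2m\,b(L)=\frac{128C_0L^2m^{3/2}}{\eta\sqrt k}\le\eta.$$
In particular $b(L)\le\eta/16$, so Lemma~\ref{lem:correction} applies. The ratio~\eqref{eq:density} is at most $(1+\eta/16)/(1-\eta/8)\le1+\eta$, which gives \textbf{(B1)}. On the slab, $V_j(x)=\frac12\|x\|_2^2-\log(1+g(s_j,s_{-j}))$ up to an additive constant. Moreover,
$$\|\nabla^2\log(1+g)\|\le2\|\nabla^2g\|+4\|\nabla g\|^2\le4b(L)(L+\sqrt m)^2\le16L^2m\,b(L)\le\eta.$$
Since $W$ has orthonormal columns, \textbf{(B3)} follows. Now apply Lemma~\ref{lem:hide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $v_1,\dots,v_k$ in the unit ball, let $R(v)$ be the mean of $\prod_i(\alpha-\langle v_i,x\rangle)^2$ under the model. It vanishes at the true weights. Suppose some $w_j$ is more than $\veps$ away from every $v_i$. By \textbf{(B1)}, each event $|\langle w_j-v_i,x\rangle|\le\veps/(8k)$ has probability at most $1/(2k)$ under $\cD_j$. Hence
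$$R(v)\ge R_0:=\tfrac12p_{\min}\big(\veps/(8k)\big)^{2k}.$$

There are at most $(d+1)^{2k}$ monomials of degree $2k$ in $(x,\alpha)$. By \textbf{(B1)} and H\"older's inequality, each has second moment at most $2(4k)^{2k}$. Clip it at $\pm\tau^{-1/2}$, rescale, and query it with tolerance $\tau$. This gives its mean to error $3(4k)^{2k}\sqrt\tau$. The coefficients of $\prod_i(\alpha-\langle v_i,x\rangle)^2$ have absolute sum at most $(1+\sqrt d)^{2k}$. So $\tau=(p_{\min}\veps/(kd))^{O(k)}$ gives an estimate of $R$ with uniform error at most $R_0/3$. A minimizer $v$ of the estimate has $R(v)<R_0$, so every $w_j$ is within $\veps$ of some $v_i$. Since $\veps<\Delta/2$, this assignment is a permutation.
\end{proof}

\section{Tools}

The facts in this section are standard. The first concerns Hermite functions.

\begin{lemma}\label{lem:hermite}
Let $f=p\,e^{-x^2/2}\in\cH_n$. Then $\|f\|_\infty$ and $|\gamma(p)|$ are both at most $(2n)^{1/4}\|f\|_2$. For $u\in\R$ and $\xi\in\mathbb C$,
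$$|p(u+\xi)|\le(2n)^{1/4}e^{u^2/2+\sqrt{2n}|\xi|}\|f\|_2.$$
\end{lemma}

\begin{proof}
The space $\cH_n$ is spanned by the eigenfunctions of $-\frac{d^2}{dx^2}+x^2$ with eigenvalues $1,3,\dots,2n-1$. So $\|f'\|_2\le\sqrt{2n}\|f\|_2$, and $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$ gives the first bound. The unitary Fourier transform preserves $\cH_n$, and $\gamma(p)=\hat f(0)$. This gives the second.

Let $p_j$ be the orthonormal polynomials for the weight $e^{-x^2}$. They satisfy $p_j'=\sqrt{2j}\,p_{j-1}$, so $\|p^{(j)}e^{-x^2/2}\|_2\le(2n)^{j/2}\|f\|_2$. By the first bound, $|p^{(j)}(u)|\le e^{u^2/2}(2n)^{1/4+j/2}\|f\|_2$. Now sum the Taylor series at $u$.
\end{proof}

The next three bounds follow from the maximum principle. The second is Bernstein's inequality, and the third is a case of the two-constants theorem.

\begin{lemma}\label{lem:complex}
Let $G$ be a complex polynomial of degree at most $q$, let $F$ be entire, and let $K\ge0$.
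\begin{enumerate}
\item For $0<r\le1$, $|G(1)|\le r^{-q}\max_{|\zeta|=r}|G(\zeta)|$.
\item $\max_{|\zeta|\le1}|G(\zeta)|\le(1+\sqrt2)^q\max_{t\in[-1,1]}|G(t)|$.
\item If $|F|\le e^K$ on the unit disc and $|F|\le1$ on $[-\ii,\ii]$, then $|F(\zeta)|\le e^{2K|\zeta|}$ on the unit disc.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=\deg G$. For (1), apply the maximum principle to $G(\zeta)/\zeta^n$ on $|\zeta|\ge r$. For (2), apply it to $G(\frac12(z+z^{-1}))/z^n$ on $|z|\ge1$. The image of $|z|=1+\sqrt2$ is an ellipse with semi-axes $\sqrt2$ and $1$, which encloses the unit disc.

For (3), consider on the right half-disc the function
$$h(\zeta)=\frac4\pi\,\mathrm{Re}\arctan\zeta=\frac2\pi\arctan\frac{2\,\mathrm{Re}\,\zeta}{1-|\zeta|^2}.$$
It is bounded and harmonic, and it equals $0$ on the open diameter and $1$ on the open arc. Since $\log|F|$ is subharmonic and bounded above there, $\log|F|\le Kh$. Also $h(\zeta)\le\frac4\pi\arctan|\zeta|\le2|\zeta|$. The left half-disc is symmetric.
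\end{proof}

Finally, we need that two random frames are nearly orthogonal.

\begin{lemma}\label{lem:frames}
Let $W,W'\in\R^{d\times k}$ be independent uniform orthonormal frames, with $d\ge20k$, and let $\rho=\|W^\top W'\|_2$. Then for $t>0$ and $n\ge1$,
$$\Pr[\rho>t]\le81^ke^{-dt^2/8},\qquad(\E\rho^n)^{1/n}\le C\sqrt{(k+n)/d},\qquad\E(1-\rho)^{-4}\le Ck^4.$$
\end{lemma}

\begin{proof}
For fixed unit vectors $u,v\in\R^k$, the spherical cap bound gives $\Pr[\langle Wu,W'v\rangle>t/2]\le e^{-dt^2/8}$. The norm $\rho$ is at most twice the maximum of this inner product over $u,v$ in a $1/4$-net, which can be taken of size at most $9^k$. This proves the first bound. Integrating it proves the second.

Let $M$ be the Gram matrix of the projections of $w_1',\dots,w_k'$ onto the orthogonal complement of the span of $W$. Its least eigenvalue is $1-\rho^2$, so $(1-\rho)^{-1}\le2\sum_j(M^{-1})_{jj}$. The number $1/(M^{-1})_{jj}$ is the squared distance from $w_j'$ to the span of $W$ and the other columns of $W'$. Given those vectors, it has the law $\mathrm{Beta}(\frac{d-2k+1}2,\frac k2)$. Hence
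$$\E\,(M^{-1})_{jj}^4=\prod_{i=1}^4\frac{d-k+1-2i}{d-2k+1-2i}\le16,$$
and Minkowski's inequality gives the third bound.
\end{proof}

\end{document}
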